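# ON EXTREME POINTS OF CONJUNCTIONS OF TWO POSSIBILITY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The credal set of a p-box is the intersection of the credal sets of two possibility distributions that rank the $n$ elements of the space in opposite orders. Its maximal number of extreme points is the Pell number, which grows like $(1+\sqrt2)^n$. We ask what replaces the Pell number when the two rankings are arbitrary. For each pair of rankings, we characterize the maximal number of extreme points, the maximum being taken over the possibility degrees, and we give degrees that attain it. Our main result is that this number is $(8/3)^{n+o(n)}$ whenever a graph built from the two rankings has $o(n)$ cycles of each fixed length. In particular, $8/3$ is the growth rate for almost all pairs of rankings, and for an explicit family of them. For arbitrary rankings we prove the upper bound $(19/6)^n$.

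## 1. INTRODUCTION

Many computations with a convex set of probabilities, or *credal set*, run through its extreme points. Their number is therefore a basic measure of how costly an uncertainty model is, and it has been studied for most of the usual models. On a space with $n$ elements, the maximum is $n!$ for belief functions [6], and remains $n!$ for all coherent lower probabilities [22]. It drops to $2^{n-1}$ for possibility distributions [13]. For p-boxes, Montes and Destercke [16] showed that it is the Pell number $\mathcal P_n$, where $\mathcal P_1=1$, $\mathcal P_2=2$ and $\mathcal P_n=2\mathcal P_{n-1}+\mathcal P_{n-2}$. This line of work was continued for maxitive p-boxes in [17], and through normal cones in [21].

The last two counts are instances of a single problem. Each bound of a p-box is equivalent to a possibility distribution, so a p-box is a *conjunction* of two possibility distributions [7]. These two rank the elements in opposite orders. When they rank them in the same order, the conjunction is again a possibility distribution. Conjunctions with other rankings arise when the opinions of two experts are combined [14], and they include the credal sets of clouds [8]. They need not be 2-monotone [14, Example 6], so the methods based on focal sets do not apply. As far as we know, their extreme points have not been counted.

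We therefore ask: *what does the Pell number become when the two rankings are unrelated?* Let $\sigma$ be the permutation that takes one ranking to the other, and let $N(\sigma)$ be the largest number of extreme points of a conjunction with these rankings. After describing conjunctions by flows in a graph $G_\sigma$ (Section 2), we prove the following.

- $N(\sigma)$ counts certain spanning trees of $G_\sigma$, and one explicit choice of possibility degrees attains it for every $\sigma$. It can exceed $\mathcal P_n$, but it never exceeds $(19/6)^n$ (Section 3).
- The mean of $N(\sigma)$ over all permutations is $(8/3)^n$, up to polynomial factors (Section 4).
- If $G_{\sigma_n}$ has $o(n)$ cycles of each fixed length, then $N(\sigma_n)^{1/n}\to 8/3$. For every $\eta>0$, the proportion of permutations with $|N(\sigma)^{1/n}-8/3|>\eta$ tends to zero faster than any exponential (Section 5).

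Thus the opposite rankings of a p-box are exponentially far from the worst case, and almost any other choice allows more extreme points. We do not determine the largest value of $N(\sigma)$ over all permutations.

Several ideas come from elsewhere. That a perturbed "central" polytope has the most extreme points is a principle known for transportation polytopes [2, 10]; related uses of root polytopes appear in [11, 19]. Our enumeration uses the cycle lemma [9] and trees closely related to the blossoming trees of [3]. The last section is modelled on the theorem of Lyons [12] that the growth rate of the number of spanning trees is a local quantity. No determinant formula is available here, and we use Langevin dynamics instead, as Montanari and Ren [15] did for free energies of Ising models.

## 2. CONJUNCTIONS AND FLOWS

**2.1. Basic definitions.** Let $\mathcal X=\{x_1,\dots,x_n\}$, with $n\ge2$. A *possibility distribution* is a function from $\mathcal X$ to $[0,1]$ with maximum $1$. The *conjunction* of two possibility distributions $\pi_1,\pi_2$ is the credal set
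$$\mathcal M(\pi_1,\pi_2)=\{P \text{ Prob.}\mid P(A)\le \max_{x\in A}\pi_i(x)\ \text{ for all } \emptyset\ne A\subseteq\mathcal X,\ i=1,2\}.$$

*Definition 1.* The pair $(\pi_1,\pi_2)$ has *type* $\sigma$ if
$$\pi_1(x_1)\ge\dots\ge\pi_1(x_n)\quad\text{and}\quad \pi_2(x_{\sigma(1)})\ge\dots\ge\pi_2(x_{\sigma(n)}).$$
We denote by $N(\sigma)$ the maximal number of extreme points of $\mathcal M(\pi_1,\pi_2)$ among the pairs of type $\sigma$.

Every pair has a type, once $\mathcal X$ is suitably numbered. Put $m_k=\pi_1(x_k)-\pi_1(x_{k+1})$ for $k<n$, and $m_n=\pi_1(x_n)$. This is the mass of the set $\{x_1,\dots,x_k\}$. Define $m'_k$ in the same way from $\pi_2$ and the second ranking. Any two probability vectors $m,m'$ arise from a pair of type $\sigma$. Writing $p_i=P(\{x_i\})$, a probability $P$ belongs to $\mathcal M(\pi_1,\pi_2)$ if and only if
$$\sum_{i\le k}p_i\ge\sum_{i\le k}m_i,\qquad \sum_{i\le k}p_{\sigma(i)}\ge\sum_{i\le k}m'_i\qquad (1\le k<n).\tag{1}$$

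*Example 2.* If $\sigma$ is the identity, then (1) describes the possibility distribution $\min(\pi_1,\pi_2)$, so $N(\sigma)=2^{n-1}$. If $\sigma(k)=n+1-k$, then (1) gives lower and upper bounds on the cumulative distribution. The non-empty conjunctions are then exactly the credal sets of p-boxes, and $N(\sigma)=\mathcal P_n$ by [16]. ♦

**2.2. Extreme points and spanning trees.** The directed graph $G_\sigma=(V,E)$ has $2n$ nodes $a_1,\dots,a_n,b_1,\dots,b_n$. Its $3n-2$ arcs are those of the two paths
$$a_n\to\dots\to a_1,\qquad b_1\to\dots\to b_n,$$
and the *cross arcs* $a_{\sigma(k)}\to b_k$. It is connected, has degree at most $3$, and has no directed cycle. The words tree, cycle and distance always refer to the underlying undirected graph.

For $f\in\mathbb R^E$, let $\partial f(v)$ be the outflow minus the inflow at the node $v$. A *supply* is a vector $s\in\mathbb R^V$ with zero sum. It defines the polytope
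$$\mathcal F(s)=\{f\in\mathbb R^E\mid f\ge0,\ \partial f=s\}.$$
Take $s(a_k)=m_k$ and $s(b_k)=-m'_k$, and let $p_i$ be the flow on the cross arc leaving $a_i$. The flows on the two paths are then the slacks of the inequalities (1). Hence $\mathcal M(\pi_1,\pi_2)$ is affinely isomorphic to $\mathcal F(s)$.

A point of $\mathcal F(s)$ is extreme exactly when its support is a forest. Given a spanning tree $T$, there is a unique $f^T$ that vanishes outside $T$ and satisfies $\partial f^T=s$. Its value on an arc $e\in T$ is the total supply of the component of $T-e$ that contains the tail of $e$.

*Definition 3.* Let $s$ be an integer supply and $r$ a node. A spanning tree $T$ is *$(s,r)$-admissible* if $f^T\ge0$, and $f^T_e\ge1$ for every arc $e\in T$ that points away from $r$. A *perturbation towards $r$* is a supply $\rho$ such that $\rho(v)>0$ for $v\ne r$ and $\rho(r)>-1$.

Admissible trees are the strongly feasible trees of the network simplex method [4].

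**Lemma 4.** *Let $s$ be an integer supply and $\rho$ a perturbation towards $r$. The supports of the extreme points of $\mathcal F(s+\rho)$ are exactly the $(s,r)$-admissible trees. If this polytope is non-empty, it is simple and has dimension $n-1$.*

*Proof.* The total of $\rho$ on a non-empty proper set of nodes lies in $(0,1)$ if the set does not contain $r$, and in $(-1,0)$ otherwise. So $s+\rho$ never has total zero on such a set, and the support of every extreme point is a spanning tree.

On a spanning tree, the perturbation raises the flow on the arcs pointing towards $r$ and lowers it on the others, always by less than $1$. The perturbed flow is therefore non-negative exactly when the tree is admissible. Finally, the equation $\partial f=s+\rho$ defines an affine space of dimension $n-1$, and exactly $n-1$ inequalities are tight at each extreme point. □

## 3. THE NUMBER OF EXTREME POINTS FOR GIVEN RANKINGS

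**3.1. Characterization of the maximum.** We first express $N(\sigma)$ both as a number of trees and as an integral. The trees will be used in Section 4, and the integral in Section 5.

Let $D:\mathbb R^V\to\mathbb R^E$ be the transpose of $\partial$, so that $(D\phi)_e=\phi(v)-\phi(v')$ for an arc $e:v\to v'$. Let $\Xi=\mathbb R^E/\operatorname{im}D$. Given a spanning tree $T$, every class $\xi\in\Xi$ has a unique representative vanishing on $T$. This gives coordinates $\Xi\cong\mathbb R^{E\setminus T}$, in which the classes of integer vectors are the integer points. All trees thus define the same Lebesgue measure $d\xi$. For a log-concave function $g$ on $\mathbb R^E$, put
$$J(g)=\int_\Xi\ \sup_{y\in\xi}g(y)\,d\xi .$$
Let $g_0(y)=\exp(-\sum_e y_e)$ if $y\ge0$, and $g_0(y)=0$ otherwise.

The *central supply* is $s^0=\partial\mathbf 1$. It takes the values $0,1,\dots,1,2$ on $a_1,\dots,a_n$, and the opposite values on $b_1,\dots,b_n$.

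**Theorem 5.** *For every permutation $\sigma$, the following holds:*

1. *For every supply $s$, the polytope $\mathcal F(s)$ has at most $J(g_0)$ extreme points.*
2. *If $\rho$ is a perturbation towards any node, $\mathcal F(s^0+\rho)$ has exactly $J(g_0)$ extreme points.*
3. *$N(\sigma)$ equals $J(g_0)$, and also the number of $(s^0,b_1)$-admissible trees. It is attained by the masses*
$$m=\frac{(1,\,2n+1,\dots,2n+1,\,4n+1)}{n(2n+1)},\qquad m'=\frac{(2n-1,\dots,2n-1,\,4n-1)}{n(2n+1)}.\tag{2}$$

*Proof.* For a spanning tree $T$, let $C_T$ be the cone of the classes whose representative vanishing on $T$ is positive outside $T$. This representative shows that $C_T$ contributes at least $1$ to the integral $J(g_0)$.

(1): For each extreme point $f$ of $\mathcal F(s)$, choose a spanning tree $T$ containing its support. If $y$ vanishes on $T$ and is positive elsewhere, then $f$ is the only minimizer of $\langle y,\cdot\rangle$ on $\mathcal F(s)$. Adding $D\phi$ to $y$ changes this function by the constant $\langle\phi,s\rangle$. So the cones chosen for distinct extreme points are disjoint, and the bound follows.

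(2): On any spanning tree, the flow with supply $\rho$ has entries smaller than $1$ in absolute value. Adding it to $\mathbf 1$ shows that $\mathcal F(s^0+\rho)$ is non-empty.

Given a class $\xi$, minimize the corresponding linear function on this polytope. The minimum is attained at an extreme point, whose support is an admissible tree $T$. The representative $y$ of $\xi$ that vanishes on $T$ is non-negative: if $y_e<0$, a small flow around the cycle formed by $e$ and $T$ would lower the minimum. Hence the closures of the cones $C_T$, with $T$ admissible, cover $\Xi$.

Now let $f^T\ge0$ be the flow on $T$ with supply $s^0$, and let $y'\ge0$ be another representative of $\xi$. Since $\partial(\mathbf 1-f^T)=0$,
$$\sum_e y'_e\ \ge\ \langle \mathbf 1-f^T,y'\rangle=\langle \mathbf 1-f^T,y\rangle=\sum_e y_e .$$
So the supremum of $g_0$ on $\xi$ is $g_0(y)$, and each of these cones contributes exactly $1$.

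(3): Let $\rho$ be the perturbation towards $b_1$ that equals $1/(2n)$ at every other node. The supply defined by (2) is a positive multiple of $s^0+\rho$. We conclude by the first two items and Lemma 4. □

*Example 6.* Take $n=5$ and $\sigma=(3,5,1,4,2)$. The polytope $\mathcal F(s^0)$ is given by $p\ge0$, $\sum_i p_i=5$ and
$$p_1+p_2\ge1,\quad p_4+p_5\le3,\quad p_5\le2,\quad p_3+p_5\ge1,\quad p_2+p_4\le3,\quad p_2\le2 .$$
A direct enumeration gives 24 extreme points. Of these, 22 are simple. The other two, $(1,0,1,3,0)$ and $(0,2,0,1,2)$, split into four each under perturbation. The admissible trees, grouped by the values of their flows, are counted below.

| | $p_5=0$ | $p_5=1$ | $p_5=2$ |
|---|---|---|---|
| $p_2=0$ | 6 | 2 | 4 |
| $p_2=1$ | 2 | 2 | 2 |
| $p_2=2$ | 4 | 2 | 6 |

Thus $N(\sigma)=30$, whereas $\mathcal P_5=29$. ♦

**3.2. An exponential bound.** Although the Pell bound fails, conjunctions stay far below $n!$.

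**Proposition 7.** *$N(\sigma)\le(19/6)^n$ for every permutation $\sigma$.*

*Proof.* Consider the flow polytope of the masses (2), which is simple and has dimension $d=n-1$. A non-empty face is determined by the set $K$ of arcs on which it vanishes, and its codimension is $|K|$.

Partition $E$ into $n$ groups. Each group consists of a cross arc, the path arc leaving its tail and the path arc entering its head, when these exist. All masses are positive, so some flow must leave each $a_k$ and enter each $b_k$. Hence $K$ cannot contain a cross arc together with another arc of its group. For $t>0$, this gives
$$\sum_K t^{|K|}\le(1+3t+t^2)^n .$$
The left-hand side equals $\sum_i h_it^i(1+t)^{d-i}$, where $(h_i)$ is the $h$-vector of the polytope. It satisfies $h_i=h_{d-i}\ge0$ and $\sum_ih_i=N(\sigma)$ [23, Lecture 8]. By the inequality of arithmetic and geometric means, the left-hand side is at least $N(\sigma)(t(1+t))^{d/2}$. Taking $t=1/3$, we get $N(\sigma)\le(19/9)^n(3/2)^{n-1}$. □

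## 4. THE MEAN NUMBER OF EXTREME POINTS

**4.1. An exact enumeration.** It is easier to count trees for the supply $s^1$ that equals $1$ on every $a_k$ and $-1$ on every $b_k$. Let $M(\sigma,k)$ be the number of $(s^1,b_k)$-admissible trees of $G_\sigma$, and let
$$S_n=\sum_\sigma\sum_{k=1}^nM(\sigma,k).$$
Let $X,Y,Z$ be the power series in $x,y,z$, without constant term, defined by
$$X=x+X(Y+Z),\qquad Y=y+Y(X+Z),\qquad Z=z+Z(X+Y).\tag{3}$$

**Proposition 8.** *If $c_{ijl}$ is the coefficient of $x^iy^jz^l$ in $XY$, then*
$$S_n=\sum_{i+j+l=n+1}i!\,j!\,l!\;c_{ijl}.$$

*Proof.* We separate a tree into a shape and a placement of this shape on the two paths, and then count the shapes.

**Step 1: shapes.** Let $T$ be an admissible tree with root $r=b_k$. Its arcs on the two paths divide the nodes into intervals, which we call *$a$-blocks* and *$b$-blocks*. The cross arcs of $T$ join the blocks into a tree, rooted at the block of $r$. Every other block has a *handle*, the node whose cross arc leads to the parent block. Each node that is not a handle is either joined to a child block or *free*, meaning that its cross arc is not in $T$.

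Read each block cyclically in the direction of its path. Start just after the handle, which is omitted, or at $r$ for the root block. Write $\circ$ for a free node, and the word of the child block for any other node. This produces objects of the following kind, defined recursively.

- An *$a$-shape* is a possibly empty word whose letters are $\circ$ or $b$-shapes of value at least $1$.
- A *$b$-shape* is a possibly empty word whose letters are $\circ$ or $a$-shapes of value at least $0$.
- The letter $\circ$ has value $0$. An $a$-shape or $b$-shape whose letters have values $g_1,\dots,g_q$ has value $1+\sum_\nu(1-g_\nu)$.
- A *rooted shape* is a non-empty word in the same letters as a $b$-shape, with $\sum_\nu(1-g_\nu)=0$.

By conservation of flow, the value of a block is the flow on the cross arc at its handle. This arc points towards the root for an $a$-block, and away from it for a $b$-block. So the restrictions on the values are exactly the admissibility conditions on the cross arcs.

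**Step 2: placements.** By induction, the value of an $a$-shape is its number of $a$-nodes minus its number of $b$-nodes, and the reverse holds for a $b$-shape. A rooted shape thus has the same number $n$ of nodes of each kind. If it has $i$ $a$-blocks and $j$ $b$-blocks, it has $l=n+1-i-j$ free nodes of each kind.

We claim that such a shape comes from exactly $i!\,j!\,l!$ triples $(\sigma,r,T)$. Perturb the supply towards the root, by $1/(2n)$ at each other node. Give each node of a block the total perturbed supply of that node and of the part of the tree attached to it through its cross arc. These numbers depend only on the shape, and they sum to zero over the block.

Once a rotation of the block is chosen, the flows on its path arcs are the proper partial sums of these numbers. No proper cyclic interval has sum zero, because such a sum is the perturbed supply of a non-empty proper set of nodes. Hence exactly one rotation makes all the proper partial sums positive, namely the one that starts after the smallest partial sum.

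It remains to order the $a$-blocks, to order the $b$-blocks, and to match the free nodes. Every choice gives an admissible tree, by Lemma 4. Distinct choices give distinct triples, since each node of a shape is identified by its position in the nested words. This proves the claim.

**Step 3: counting the shapes.** Give weight $x$ to each $a$-block, $y$ to each $b$-block and $\zeta$ to each free node, and put $z=\zeta^2$. We must show that the rooted shapes have generating function $XY$.

Let $A(t)$ count the $a$-shapes of value at least $0$, and $B(t)$ the $b$-shapes of value at least $1$, where $t$ marks the value. We work with power series in $x,y,\zeta$ whose coefficients are Laurent polynomials in $t$. Put
$$\Phi=\frac1{1-t(\zeta+B(1/t))},\qquad \Psi=\frac1{1-t(\zeta+A(1/t))}.$$
The definition of shapes says that
$$A(t)=[t^{\ge0}]\,xt\Phi,\qquad B(t)=[t^{\ge1}]\,yt\Psi,\tag{4}$$
where the brackets keep the indicated powers of $t$. These equations determine $A$ and $B$, degree by degree in $x,y,\zeta$.

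To solve them, set $\lambda=\zeta/(1-Y)$ and $\mu=\zeta(1-Y)/(1-X-Y)$, so that $\lambda\mu=Z$ by (3). Consider
$$A(t)=\frac{XY\mu}{1-Y}+\frac{X(1-Z)\,t}{1-\lambda t},\qquad B(t)=\frac{Y(1-Z)\,t}{1-\mu t}.$$
We have $\zeta=(1-Y)\lambda$ and $\zeta+A(0)=(1-X)\mu$. Substituting, we obtain
$$\Phi=\frac{1-\mu/t}{(1-\lambda t)(1-Y-\mu/t)}=\frac1{1-Y-Z}\left(\frac{1-Z}{1-\lambda t}+\frac{Y\mu/t}{1-Y-\mu/t}\right),$$
$$\Psi=\frac{1-\lambda/t}{(1-\mu t)(1-X-\lambda/t)}=\frac1{1-X-Z}\left(\frac{1-Z}{1-\mu t}+\frac{X\lambda/t}{1-X-\lambda/t}\right).$$
Since $x=X(1-Y-Z)$ and $y=Y(1-X-Z)$, these expressions satisfy (4). The generating function of the rooted shapes is therefore
$$y\,([t^0]\Psi-1)=\frac{yX}{1-X-Z}=XY.\qquad\square$$

*Remark 9.* The first terms are
$$XY=xy\,\big(1+(x+y+2z)+(x^2+y^2+3z^2+3xy+6xz+6yz)+\cdots\big),$$
which give $S_2=6$ and $S_3=54$. The system (3) is the one that appears in Arquès's enumeration of rooted planar hypermaps [1]. We shall not need this connection. ♦

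**4.2. The growth rate of the mean.** Let $\overline N_n=\frac1{n!}\sum_\sigma N(\sigma)$.

**Theorem 10.** *For every $n\ge2$,*
$$\frac1{12\,n^{3/2}}\Big(\frac83\Big)^n\ \le\ \overline N_n\ \le\ (n+5)^6\Big(\frac83\Big)^n .$$

*Proof.* Let $R_n$ be the homogeneous part of degree $n+1$ of $XY$. Its coefficients are non-negative.

**Lower bound.** When $x=y=z$, the system (3) reduces to $X=x+2X^2$. Its solution is a rescaled Catalan series, and $R_n(1,1,1)=\frac{2^{n-1}}{n+1}\binom{2n}n$. A trinomial coefficient of order $n+1$ is at most $3^{n+1}$, so $i!\,j!\,l!\ge(n+1)!/3^{n+1}$. Also $M(\sigma,k)\le N(\sigma)$, by Lemma 4 and Theorem 5. Hence
$$\overline N_n\ge\frac{S_n}{n\cdot n!}\ge\frac1{6n}\binom{2n}n\Big(\frac23\Big)^n,$$
and we conclude with $\binom{2n}n\ge4^n/(2\sqrt n)$.

**Upper bound.** Let $x,y,z\ge0$ have sum $3/8$, and iterate (3) starting from $X=Y=Z=0$. We have $2(XY+YZ+ZX)\le\frac23(X+Y+Z)^2$ and $\frac38+\frac23(\frac34)^2=\frac34$. So every iterate satisfies $X+Y+Z\le3/4$. The iterates increase coefficientwise to the power series, which therefore converge at this point and satisfy $XY\le9/64$.

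By homogeneity, $R_n\le\frac9{64}(8/3)^{n+1}$ on the triangle $x+y+z=1$, $x,y,z\ge0$. With respect to $dx\,dy$, this triangle has area $1/2$, and the integral of $x^iy^jz^l$ over it is $i!\,j!\,l!/(i+j+l+2)!$. Proposition 8 now gives
$$S_n\le\frac3{16}\,(n+3)!\,\Big(\frac83\Big)^n.\tag{5}$$

To pass from $s^1$ to $s^0$, extend $\sigma$ to a permutation $\sigma^+$ by adding one element that is first in both rankings and one that is last in both. Call the new nodes $a_0,b_0,a_{n+1},b_{n+1}$. Let $Q$ be the flow polytope of $G_{\sigma^+}$ for the supply $s^1$, perturbed towards $b_0$ by $\varepsilon=1/(2n+4)$ at each other node. It has $M(\sigma^+,1)$ extreme points.

Take the face of $Q$ where the flow on $a_{n+1}\to b_{n+1}$ is zero, and cut it by the hyperplane where the flow on $a_1\to a_0$ is $1$. The other four new arcs then carry the positive flows $1+\varepsilon$, $1-\varepsilon$, $2+\varepsilon$ and $1-(2n+2)\varepsilon$. What remains is the polytope $\mathcal F(s^0+\rho)$ of $G_\sigma$, where $\rho$ equals $2\varepsilon$ at $a_n$ and $b_n$, $-(2n+1)\varepsilon$ at $b_1$, and $\varepsilon$ elsewhere. By Theorem 5, it has $N(\sigma)$ extreme points.

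Each of them is an extreme point of $Q$, or the only point of the hyperplane on some edge of $Q$. As $Q$ is simple of dimension $n+1$, it has $\frac{n+1}2M(\sigma^+,1)$ edges. Thus $N(\sigma)\le\frac{n+3}2M(\sigma^+,1)$, and by (5),
$$\overline N_n\le\frac{n+3}2\cdot\frac{S_{n+2}}{n!}\le\frac23\,(n+3)\,\frac{(n+5)!}{n!}\Big(\frac83\Big)^n\le(n+5)^6\Big(\frac83\Big)^n.\qquad\square$$

## 5. THE NUMBER OF EXTREME POINTS FOR TYPICAL RANKINGS

The mean in Theorem 10 could be due to a few exceptional permutations. To exclude this, we show that $\log N(\sigma)$ is determined, up to $o(n)$, by the small neighbourhoods of the nodes of $G_\sigma$. Throughout, $|\cdot|$ is the Euclidean norm.

**5.1. Smoothing the integral.** Fix $0<\varepsilon<1$. For real $u$, write $u_-=\max(-u,0)$ and
$$\theta(u)=u+\varepsilon u^2+\varepsilon^{-3}u_-^2 .$$
For $y,\omega\in\mathbb R^E$ and $\phi\in\mathbb R^V$, define
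$$H(y)=\sum_e\theta(y_e),\qquad \Lambda(\omega,\phi)=H(\omega+D\phi)+\varepsilon^3|\phi|^2,$$
$$U(\omega)=\min_\phi\Lambda(\omega,\phi),\qquad I(\sigma)=\int_{\mathbb R^E}e^{-U(\omega)}\,d\omega .$$

**Lemma 11.** *There is a function $\gamma(\varepsilon)$, tending to $0$ with $\varepsilon$, such that for all $n$ and $\sigma$,*
$$\Big|\log I(\sigma)-\log N(\sigma)-\tfrac12\log(2n)-\big(n-\tfrac12\big)\log(\pi/\varepsilon^3)\Big|\le\gamma(\varepsilon)\,n .$$

*Proof.* We first compare $N(\sigma)$ with $J(e^{-H})$. The proof of Theorem 5 provides $N(\sigma)$ disjoint cones $C_T$. By Jensen's inequality, each contributes to $J(e^{-H})$ at least
$$\Big(\int_0^\infty e^{-u-\varepsilon u^2}du\Big)^{n-1}\ge e^{-2\varepsilon n}.$$

In the other direction, given $u$, let $k=\lfloor u_-/\varepsilon\rfloor+1$. Then $u+k\varepsilon\ge0$, and
$$e^{-\theta(u)}\le c_k\,e^{-(u+k\varepsilon)},\qquad\text{where } c_k=e^{k\varepsilon-(k-1)^2/\varepsilon}.$$
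The sum $c(\varepsilon)=\sum_{k\ge1}c_k$ is at least $1$, and tends to $1$ as $\varepsilon\to0$. Multiplying over the arcs,
$$e^{-H(y)}\le\sum_{\mathbf k\in\{1,2,\dots\}^E}\Big(\prod_ec_{k_e}\Big)\,g_0(y+\varepsilon\mathbf k).$$
Take the supremum over each class and integrate. As $J$ is invariant under translations, we get
$$e^{-2\varepsilon n}N(\sigma)\le J(e^{-H})\le c(\varepsilon)^{3n}N(\sigma).\tag{6}$$

We next compare $J(e^{-H})$ with $I(\sigma)$. Let $y_\xi$ be the minimizer of $H$ on the class $\xi$. Every $\omega$ is uniquely of the form $y_\xi+D\psi$ with $\psi\perp\mathbf 1$. In these coordinates $d\omega=\sqrt{2n}\,d\xi\,d\psi$. Indeed, the Jacobian is $1$ if $\psi$ is instead required to vanish at a fixed node, and projecting such vectors onto $\mathbf 1^\perp$ divides volume by $\sqrt{2n}$.

Since $H(y)-\varepsilon|y|^2$ is convex and $\nabla H(y_\xi)$ is orthogonal to $\operatorname{im}D$,
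$$\min_\phi\big\{\varepsilon|D(\psi+\phi)|^2+\varepsilon^3|\phi|^2\big\}\ \le\ U(\omega)-H(y_\xi)\ \le\ \varepsilon^3|\psi|^2 .$$
Let $0=\kappa_0<\kappa_1\le\dots\le\kappa_{2n-1}$ be the eigenvalues of the Laplacian $\partial D$. The minimum on the left is a quadratic form in $\psi$, with eigenvalues $\varepsilon^3/(1+\varepsilon^2/\kappa_k)$ for $k\ge1$. Gaussian integration gives
$$1\le\frac{I(\sigma)}{\sqrt{2n}\,(\pi/\varepsilon^3)^{n-1/2}\,J(e^{-H})}\le\prod_{k\ge1}\Big(1+\frac{\varepsilon^2}{\kappa_k}\Big)^{1/2}.\tag{7}$$

We claim that $\kappa_k\ge(k/2n)^2$. Deleting the cross arcs can only lower the eigenvalues. It leaves two paths, each with eigenvalues $4\sin^2(\pi j/2n)\ge4j^2/n^2$ for $0\le j<n$. So $\kappa_k\ge4\lfloor k/2\rfloor^2/n^2$, which proves the claim for $k\ge2$. For $k=1$, note that a unit vector $\psi\perp\mathbf 1$ has two entries that differ by at least $1/\sqrt{2n}$. The two nodes are joined by a path with fewer than $2n$ arcs, so $|D\psi|^2\ge1/(2n)^2$.

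The logarithm of the product in (7) is therefore at most
$$\frac12\int_0^\infty\log\Big(1+\frac{(2n\varepsilon)^2}{u^2}\Big)du=\pi\varepsilon n .$$
Together with (6), this proves the lemma with $\gamma(\varepsilon)=(2+\pi)\varepsilon+3\log c(\varepsilon)$. □

**5.2. Locality.** Let $\mathcal B_\ell(v)$ be the directed graph induced by the nodes at distance at most $\ell$ from $v$. It is rooted at $v$, and each of its nodes is marked with its kind, $a$ or $b$. For fixed $\ell$ there are finitely many such balls up to isomorphism. A *local sum* is a function of the form
$$\sigma\mapsto\sum_{v\in V}\chi(\mathcal B_\ell(v)),$$
where the radius $\ell$ and the function $\chi$ of the isomorphism class depend neither on $n$ nor on $\sigma$.

We use the following result of Dalalyan and Karagulyan [5, Theorem 1(a) and Eq. (7)]. Let $W:\mathbb R^d\to\mathbb R$ be $\alpha$-strongly convex, with $\beta$-Lipschitz gradient and minimizer $\omega^*$. Let $\nu$ be the probability with density proportional to $e^{-W}$. Then $\int|\omega-\omega^*|^2d\nu\le d/\alpha$. Moreover, let $0<h\le2/(\alpha+\beta)$, and define
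$$\omega_0=0,\qquad \omega_{k+1}=\omega_k-h\nabla W(\omega_k)+\sqrt{2h}\,\Gamma_k,\tag{8}$$
where the $\Gamma_k$ are independent standard Gaussian vectors. Then the quadratic Wasserstein distance between the law of $\omega_k$ and $\nu$ is at most
$$(1-\alpha h)^k\Big(\int|\omega|^2d\nu\Big)^{1/2}+1.65\,\frac\beta\alpha\sqrt{hd}.\tag{9}$$

**Proposition 12.** *For every $\eta>0$, there is a local sum that differs from $\log N(\sigma)$ by at most $\eta n$, for all sufficiently large $n$ and all $\sigma$.*

*Proof.* A constant multiple of $n$ is a local sum. By Lemma 11, it is therefore enough to approximate $\log I(\sigma)$ in this way for each fixed $\varepsilon$. Below, $C$ denotes constants that depend only on $\varepsilon$.

**Step 1: regularity.** The derivative $\theta'$ is Lipschitz, $\theta(u)-\varepsilon u^2$ is convex, and $\|D\|^2\le6$. Hence $\Lambda$ is $\alpha$-strongly convex in $(\omega,\phi)$, with $\beta$-Lipschitz gradient, for some $0<\alpha<\beta$ depending only on $\varepsilon$. Also $\Lambda(0,0)=0$ and $|\nabla\Lambda(0,0)|\le C\sqrt n$.

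It follows that the minimizer $\phi(\omega)$ of $\Lambda(\omega,\cdot)$ is $C$-Lipschitz, with $|\phi(\omega)|\le C(|\omega|+\sqrt n)$. The function $U$ is $\alpha$-strongly convex, and its gradient $\nabla U(\omega)=\nabla_\omega\Lambda(\omega,\phi(\omega))$ is $C$-Lipschitz. Moreover $|U(0)|\le Cn$ and $|\nabla U(0)|\le C\sqrt n$.

Let $\phi_i(\omega)$ be the result of $i$ steps of gradient descent for $\Lambda(\omega,\cdot)$, started at $0$, with step $1/\beta$. Each step is a contraction with ratio $1-\alpha/\beta$, so
$$|\phi_i(\omega)-\phi(\omega)|\le C(1-\alpha/\beta)^i\,(|\omega|+\sqrt n).\tag{10}$$

**Step 2: interpolation.** For $t\in[0,1]$, put
$$U_t(\omega)=tU(\omega)+(1-t)\frac{|\omega|^2}2,\qquad F(t)=\log\int e^{-U_t},\qquad q(\omega)=\frac{|\omega|^2}2-U(\omega).$$
Let $\nu_t$ be the probability with density proportional to $e^{-U_t}$. The functions $U_t$ are strongly convex with Lipschitz gradients, uniformly in $t$, $n$ and $\sigma$. Their minimizers have norm at most $C\sqrt n$, so $\int|\omega|^2d\nu_t\le Cn$.

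The function $F$ is convex, and $F'(t)=\int q\,d\nu_t$ satisfies $|F'(t)|\le Cn$. Consequently, for every integer $K\ge1$,
$$\Big|\log I(\sigma)-F(0)-\frac1K\sum_{j=1}^KF'(j/K)\Big|\le\frac{Cn}K .$$
The term $F(0)=\frac12|E|\log(2\pi)$ is a local sum. It remains to approximate $F'(t)$, for fixed $t$, by a local sum within an arbitrarily small multiple of $n$.

**Step 3: simulation.** Let $0<\delta<1$, and run (8) with $W=U_t$. By (9), we can choose $h$ and then $k$, independently of $n$ and $\sigma$, so that the law of $\omega_k$ is within $\delta\sqrt n$ of $\nu_t$.

Define $\tilde\omega_k$ by the same recursion and the same Gaussian vectors, but with $\nabla_\omega\Lambda(\omega,\phi_i(\omega))$ in place of $\nabla U(\omega)$. By (10) and induction on the $k$ steps, the $L^2$ distance between $\tilde\omega_k$ and $\omega_k$ is at most $C'(1-\alpha/\beta)^i\sqrt n$, where $C'$ depends only on $\varepsilon,h,k$. Choose $i$ so that this is at most $\delta\sqrt n$ and $(1-\alpha/\beta)^i\le\delta$.

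Put $\tilde q(\omega)=|\omega|^2/2-\Lambda(\omega,\phi_i(\omega))$. Step 1 gives
$$|q(\omega)-q(\omega')|\le C|\omega-\omega'|\,(|\omega|+|\omega'|+\sqrt n),\qquad |\tilde q(\omega)-q(\omega)|\le C\delta^2(|\omega|^2+n).$$
By the Cauchy–Schwarz inequality,
$$|F'(t)-\mathbb E\,\tilde q(\tilde\omega_k)|\le C\delta n .$$

Finally, $\tilde q(\tilde\omega_k)$ is a sum of terms indexed by the nodes and the arcs; we assign the term of an arc to its tail. Each term is computed from independent Gaussian variables on the arcs. The computation applies $D$, $\partial$ and coordinatewise operations a bounded number of times. The expectation of the terms assigned to $v$ thus depends only on $\mathcal B_\ell(v)$, for some $\ell$ depending only on $i$ and $k$. So $\mathbb E\,\tilde q(\tilde\omega_k)$ is a local sum. □

**5.3. The growth rate.** A short cycle in $G_\sigma$ corresponds to a short closed chain of elements that are alternately close in the first ranking and close in the second. Having few such cycles is the sense in which we call two rankings unrelated.

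**Theorem 13.** *For every $\eta>0$, there are an integer $L$ and constants $\delta,c>0$ such that, for all sufficiently large $n$, the following holds:*

1. *If $G_\sigma$ has at most $\delta n$ cycles of length at most $L$, then*
$$\Big|\frac1n\log N(\sigma)-\log\frac83\Big|\le\eta .$$
2. *The proportion of permutations that do not satisfy this condition on cycles is at most $n^{-cn}$.*

*In particular, if $\sigma_n$ permutes $n$ elements and $G_{\sigma_n}$ has $o(n)$ cycles of each fixed length, then $N(\sigma_n)^{1/n}\to8/3$.*

*Proof.* We first prove (2), for arbitrary fixed $L$ and $\delta$. Since degrees are bounded, each cycle of length at most $L$ meets a bounded number of other such cycles. So a graph that violates the condition contains $k=\lceil\delta'n\rceil$ node-disjoint cycles of length at most $L$. Here $\delta'>0$ depends only on $L$ and $\delta$, and we take it small enough that $kL\le n/2$ for large $n$.

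A cycle has an even number $2j\ge2$ of cross arcs, and it is specified by the sequence of $2j$ path segments between them. For length at most $L$, there are at most $(2Ln)^{2j}$ such sequences. If $\sigma$ is uniformly random, any $u\le n/2$ prescribed cross arcs are all present with probability at most $(2/n)^u$. The expected number of ordered $k$-tuples of disjoint cycles of length at most $L$ is therefore at most $C^k$, where $C=\sum_{1\le j\le L/2}(4L)^{2j}$. The probability that one exists is at most $C^k/k!$, which is below $n^{-cn}$ for some $c>0$ and all large $n$.

To prove (1), apply Proposition 12 with error $\eta/4$, obtaining $\ell$ and $\chi$. Put $L=2\ell+1$. Suppose that $\mathcal B_\ell(v)$ contains neither a cycle of length at most $L$ nor an end of one of the two paths. Then it is a tree, and its isomorphism class depends only on whether $v$ is an $a$-node or a $b$-node. Let $\tau$ be the sum of the values of $\chi$ on these two classes.

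Under the condition of (1), the other nodes number $O(\delta n+1)$, with a constant depending only on $\ell$. As $\chi$ is bounded, we can choose $\delta$ so that, for large $n$, the condition implies
$$|\log N(\sigma)-\tau n|\le\eta n/2 .\tag{11}$$
We now identify $\tau$ from the mean. By (2), (11) and Proposition 7,
$$\tfrac12\,e^{(\tau-\eta/2)n}\ \le\ \overline N_n\ \le\ e^{(\tau+\eta/2)n}+(19/6)^n\,n^{-cn}$$
for large $n$. The last term tends to zero, so Theorem 10 forces $|\tau-\log(8/3)|\le\eta/2$. Combined with (11), this proves (1). □

Since the condition on cycles is deterministic, it also yields explicit examples.

*Example 14.* Let $n$ be prime, and number the elements and the positions by $0,\dots,n-1$. Put $\sigma_n(0)=0$ and $\sigma_n(k)=(4k)^{-1}\bmod n$ for $k\ne0$.

Fix $L$. Only a bounded number of cycles of length at most $L$ use the cross arc at $0$. Along any other cycle, the index $x$ of the current element changes alternately by the maps
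$$x\mapsto x+i\qquad\text{and}\qquad x\mapsto \frac{x}{4jx+1},\qquad 1\le|i|,|j|\le L .$$
So each cycle gives a fixed point modulo $n$ of one of finitely many non-trivial reduced words in the matrices $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\4&1\end{smallmatrix}\right)$.

These matrices are simultaneously conjugate to $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$, which freely generate a free group [20]. A free group has no element of order two, so none of the words is plus or minus the identity. For large $n$, each word is thus non-scalar modulo $n$, and has at most two fixed points.

The number of cycles of length at most $L$ is therefore bounded. Theorem 13 shows that, with the masses (2), the conjunction has $(8/3)^{n+o(n)}$ extreme points as $n$ runs through the primes. ♦

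## 6. CONCLUSIONS

The maximal numbers of extreme points of possibility distributions and of p-boxes are two values of one function $N(\sigma)$ of the relative ranking. Its growth rate is $2$ for equal rankings and $1+\sqrt2$ for opposite ones. We have shown that it is $8/3$ whenever the graph of the two rankings has few short cycles, and hence for almost all rankings. These numbers are worst cases over the possibility degrees. The masses (2) attain them for every ranking, while other degrees may give far fewer extreme points.

Two questions remain open. For the maximum over all rankings, our results give only
$$\frac{(8/3)^n}{12\,n^{3/2}}\le\max_\sigma N(\sigma)\le(19/6)^n .$$
By Theorem 13, a growth rate above $8/3$ would require a number of short cycles proportional to $n$, and we do not know whether it can occur. Second, our upper bounds apply to clouds, but a cloud satisfies the additional condition $\pi_1+\pi_2\ge1$, and we do not know the maximal growth rate under this restriction.

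## REFERENCES

[1] D. Arquès. Relations fonctionnelles et dénombrement des hypercartes planaires pointées. In *Combinatoire énumérative*, Lecture Notes in Mathematics 1234, pages 5–26. Springer, 1986.

[2] E. D. Bolker. Transportation polytopes. *Journal of Combinatorial Theory, Series B*, 13:251–262, 1972.

[3] M. Bousquet-Mélou and G. Schaeffer. The degree distribution in bipartite planar maps: applications to the Ising model. arXiv:math/0211070, 2002.

[4] W. H. Cunningham. A network simplex method. *Mathematical Programming*, 11:105–116, 1976.

[5] A. S. Dalalyan and A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. *Stochastic Processes and their Applications*, 129:5278–5311, 2019. arXiv:1710.00095.

[6] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38:325–339, 1967.

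[7] S. Destercke, D. Dubois, and E. Chojnacki. Unifying practical uncertainty representations: I. Generalized p-boxes. *International Journal of Approximate Reasoning*, 49(3):649–663, 2008.

[8] S. Destercke, D. Dubois, and E. Chojnacki. Unifying practical uncertainty representations: II. Clouds. *International Journal of Approximate Reasoning*, 49(3):664–677, 2008.

[9] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14:305–313, 1947.

[10] V. Klee and C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences, Part 1*, pages 257–282. American Mathematical Society, 1968.

[11] T. Lam and A. Postnikov. Polypositroids. arXiv:2010.07120, 2020.

[12] R. Lyons. Asymptotic enumeration of spanning trees. *Combinatorics, Probability and Computing*, 14:491–522, 2005.

[13] E. Miranda, I. Couso, and P. Gil. Extreme points of credal sets generated by 2-alternating capacities. *International Journal of Approximate Reasoning*, 33(1):95–115, 2003.

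[14] E. Miranda, M. C. M. Troffaes, and S. Destercke. A geometric and game-theoretic study of the conjunction of possibility measures. *Information Sciences*, 298:373–389, 2015. arXiv:1409.4732.

[15] A. Montanari and M. Ren. Free energy of Ising models under a spectral condition. arXiv:2608.06500, 2026.

[16] I. Montes and S. Destercke. On extreme points of p-boxes and belief functions. *Annals of Mathematics and Artificial Intelligence*, 81(3–4):405–428, 2017.

[17] I. Montes and E. Miranda. Extreme points of the core of possibility measures and maxitive p-boxes. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 26, 2018.

[18] A. Neumaier. Clouds, fuzzy sets, and probability intervals. *Reliable Computing*, 10:249–272, 2004.

[19] K. Rietsch and L. Williams. Root polytopes, flow polytopes, and order polytopes. arXiv:2406.15803, 2024.

[20] I. N. Sanov. A property of a representation of a free group. *Doklady Akademii Nauk SSSR*, 57:657–659, 1947.

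[21] D. Škulj. A complete characterization of normal cones and extreme points for p-boxes. arXiv:2203.11634, 2022.

[22] A. Wallner. Maximal number of vertices of polytopes defined by F-probabilities. In *Proceedings of the Fourth International Symposium on Imprecise Probabilities and Their Applications*, 2005.

[23] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
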